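# Minimax Estimation of the Conditional Mode for Functional Data Under Covariate-Dependent Censorship: Why Pairs Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional mode of a right-censored response when the covariate lies in a semi-metric space and affects both the lifetime law and the censoring law. We assume that all lifetimes and censoring times are independent given the covariates, that the conditional density has a quadratic peak, and that the probability of remaining at risk is bounded below. We show that censoring can be eliminated from two observations with nearly equal covariates, without estimating any survival function. Under Hölder conditions, with a mode function that is smooth enough relative to the other laws, this gives the minimax error up to constants for every sample size and every fixed design. Only covariates that have a close neighbour count. If each curve is used twice, linear modal regression on a Hilbert ball keeps its uncensored rate $n^{-1/7}$ under arbitrary covariate-dependent censoring. In contrast, when the laws may vary freely with the covariate, no fixed number of replicates allows uniformly consistent estimation of a quantile, a survival probability or a restricted mean. For a constant mode we also find the minimax rates over independent and over stationary ergodic designs. They can differ by a power of $n$.

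**Keywords:** Censored data; Conditional mode; Ergodic processes; Functional data; Incidental parameters; Minimax rate

**MSC 2020 No.:** 62G05, 62G20, 62N02, 62R10

## 1. Introduction

In medicine, reliability and demand forecasting, a duration or a peak is often predicted from a curve and observed only up to a censoring threshold. The most likely value of the response is a natural predictor. Regression on the mode goes back to Lee (1989); see also Kemp and Santos Silva (2012) and Ota et al. (2019). Without covariates or censoring, the best rate for a quadratic peak is $n^{-1/5}$ (Hasminskii (1979), Donoho and Liu (1991), Arias-Castro et al. (2022)).

Kernel estimators of the conditional mode under censoring were studied by Ould-Saïd and Cai (2005) and Khardani et al. (2010). Akkal et al. (2021) considered functional covariates in the ergodic framework of Laib and Louani (2010). Their estimator divides by one Kaplan–Meier curve. It rests on their hypothesis (H8), that censoring is independent of the covariate as well as of the response.

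When censoring depends on the covariate, the usual remedy is the conditional product-limit estimator of Beran (1981), as in Dabrowska (1992) and Wang and Wang (2009). It needs neighbourhoods containing a growing number of observations, and these shrink very slowly in a function space. Portnoy (2003) avoids smoothing by assuming that all lower quantiles are linear.

We ask what it really costs to drop (H8) when only the mode function is simple. The answer comes from an elementary fact: the mode minimizes $t+1/\lambda(t)$, where $\lambda$ is the hazard rate. Comparing this expression at two ages is a problem of degree two in the hazard, so two subjects are enough to cancel the censoring. Under the hypotheses of Section 3 we prove the following.

1. Matched pairs give a loss function for the mode that involves no estimate of the censoring law. It satisfies an oracle inequality over any finite class of candidate mode functions (Theorem 4.1).
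2. For every fixed design, the minimax error at a point has the order of the smallest $\varepsilon$ with $N(\varepsilon)\varepsilon^5\ge1$. Here $N(\varepsilon)$ counts the relevant covariates that have at least one close neighbour (Theorem 4.2).
3. The corresponding statement fails for every regular functional of the lifetime law, and for every fixed number of replicates (Theorem 4.3).

Thus the irregularity that makes the mode slow to estimate also makes it identifiable from pairs, in a setting where the median is not identifiable. We are not aware of earlier results of these three kinds for the censored mode.

Several ideas are borrowed. Removing incidental parameters (Neyman and Scott (1948)) within pairs is the principle of Holt and Prentice (1974) and Honoré (1992), who use proportional hazards or location structure. The harm done by a rough observation mechanism in high dimension was shown by Robins and Ritov (1997). Product biases, and lower bounds that perturb two nuisance functions with the same random signs, appear in Robins et al. (2009). The gain from close pairs in random designs has a counterpart in variance estimation (Wang et al. (2008), Shen et al. (2020)). Moment matching is used as in Lepski et al. (1999). Censoring that remains dependent given the covariates, as in Shih et al. (2026), is a different problem and is not treated here.

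Section 2 describes the model and the estimators, and Section 3 lists the hypotheses. Section 4 contains the main results and their proofs. Section 5 applies them to the functional linear model and to ergodic covariates.

Let $(Z,T)$ take values in $E\times[0,\infty)$, where $E$ carries a semi-metric $d\le1$. As in Ferraty and Vieu (2006), $d$ satisfies the triangle inequality but may vanish at distinct points. We write $\varphi(\cdot|z)$ for the conditional density of $T$, rescale the interval of interest to $[0,1]$, and set

$$\theta(z)=\arg\max_{t\in[0,1]}\varphi(t|z).\tag{1}$$

## 2. The Model

We observe $(Z_i,X_i,\delta_i)$, $1\le i\le n$, where $X_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$. Put $S(t|z)=\mathbb P(T\ge t|Z=z)$ and $\bar G(t|z)=\mathbb P(C\ge t|Z=z)$. We write $\varphi_i,S_i,\bar G_i,\theta_i$ for these quantities at $z=Z_i$.

For two subjects $i,j$ and two ages $s<t$, let

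$$A_{ij}(s,t)=\varphi_i(s)S_j(t)-S_i(s)\varphi_j(t)+(t-s)\varphi_i(s)\varphi_j(t).\tag{2}$$

If both subjects have the same positive density $\varphi$, then

$$A_{ij}(s,t)=\varphi(s)\varphi(t)\{M(t)-M(s)\},\qquad M(t)=t+\frac{S(t)}{\varphi(t)},\qquad M'=-\frac{S\varphi'}{\varphi^2}.$$

So $A_{ij}$ is negative before the mode and positive after it. Each term of (2) looks at subject $i$ at age $s$ and at subject $j$ at age $t$. Censoring therefore multiplies all three terms by the same factor $\bar G_i(s)\bar G_j(t)$ and leaves the sign unchanged.

To estimate this sign, take $h=1/K$ with $K$ an integer, and let $I_k=[(k-1)h,kh)$. The observed deaths and exposures are

$$\delta_{i,k}=\delta_i\mathbf 1_{\{X_i\in I_k\}},\qquad R_{i,k}=\int_{I_k}\mathbf 1_{\{X_i\ge u\}}\,du .$$

For $1\le k\le K-1$ define

$$U_k(i,j)=\delta_{i,k}R_{j,k+1}-R_{i,k}\delta_{j,k+1}+(X_j-X_i)\delta_{i,k}\delta_{j,k+1},$$

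$$V_k(i,j)=h^{-3}\{U_k(i,j)+U_k(j,i)\},\qquad \ell_{ij}(y)=h\sum_{k:\,kh\le y}V_k(i,j).$$

Let $\Pi$ be a family of $m$ disjoint pairs of indices, chosen from the covariates alone. When the pairs have nearly the same mode, we estimate it by

$$\widehat\theta=h\cdot\#\Big\{k:\sum_{(i,j)\in\Pi}V_k(i,j)<0\Big\}.\tag{3}$$

Given a finite class $\Theta$ of functions $E\to[0,1]$, which may depend on the covariates, we estimate the whole mode function by

$$\widehat g\in\arg\min_{g\in\Theta}\sum_{(i,j)\in\Pi}\ell_{ij}(g(Z_i)).\tag{4}$$

## 3. Notations and Hypotheses

Fix $L\ge4$, $\alpha,\beta\in(0,1]$, and a second semi-metric $d_0$ on $E$. For points $z,z'$ put

$$\rho(z,z')=\sup_{t\in[0,1]}|\varphi(t|z)-\varphi(t|z')|.$$

Let $\Lambda(z,z')\in[0,\infty]$ be the Lipschitz constant on $[0,1]$ of $\log\bar G(\cdot|z)-\log\bar G(\cdot|z')$. When censoring hazards exist, $\Lambda$ is their uniform distance.

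**(H0)** Given $(Z_1,\dots,Z_n)$, the variables $T_1,C_1,\dots,T_n,C_n$ are independent, with laws given by $\varphi_i$ and $\bar G_i$.

**(H1)** Each $\varphi(\cdot|z)$ is continuously differentiable and at most $L$ on $[0,1]$, and
$$L^{-1}(t-\theta(z))^2\le(\theta(z)-t)\,\varphi'(t|z)\le L(t-\theta(z))^2,\qquad t\in[0,1].$$

**(H2)** $S(1|z)\ge1/L$ and $\bar G(1|z)\ge1/L$.

**(H3)** $|\theta(z)-\theta(z')|\le d_0(z,z')$ and $\rho(z,z')\le L\,d(z,z')^\alpha$.

**(H4)** $\Lambda(z,z')\le L\,d(z,z')^\beta$.

The model $\mathcal M_1$ consists of (H0)–(H3), so it restricts the censoring laws only through (H2). The model $\mathcal M_2$ adds (H4). We set

$$\nu=\alpha/2\ \text{ in }\mathcal M_1,\qquad \nu=\alpha+\beta\ \text{ in }\mathcal M_2 .$$

The last hypothesis relates the two semi-metrics.

**(H5)** $d_0\le L\,d^{\max(\alpha,\nu)}$.

Given $h$, we call a pair $(i,j)$ *matched at* $\theta$ if

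$$\max(|\theta_i-\theta|,|\theta_j-\theta|)\le2L^2h\quad\text{and}\quad\rho(Z_i,Z_j)\min\{h^{-1},\Lambda(Z_i,Z_j)\}\le2L^2h.\tag{5}$$

Except in Corollary 5.2, expectations are conditional on the covariates. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L,\alpha,\beta$, unless stated otherwise.

**Remark 3.1.**

No small-ball or mixing condition is imposed, and the covariates may be dependent in any way. However, (H0) excludes feedback from responses to later covariates, which the martingale hypothesis of Akkal et al. (2021) allows.

The second semi-metric lets the mode be simpler than the other features of the model. For example, $d_0$ may involve one index of the curve, while the shape of the density and the censoring depend on the whole curve. The choice $d_0\equiv0$ means that the mode is constant.

The second condition in (5) holds whenever the two lifetime laws agree, or the two censoring laws agree. Under (H8) it therefore holds for every pair.

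## 4. Main results

### 4.1. Estimation from pairs

Write $\|g\|_\Pi^2=m^{-1}\sum_{(i,j)\in\Pi}g(Z_i)^2$.

**Theorem 4.1.**

Assume (H0)–(H2) and $K\ge4L^2$.

(a) If all pairs of $\Pi$ are matched at the same number $\theta\in[0,1]$ and $mh^5\ge1$, then $\mathbb E|\widehat\theta-\theta|\lesssim h$.

(b) If each $(i,j)\in\Pi$ is matched at $\theta_i$ and $mh^5\ge\log(2|\Theta|)$, then
$$\mathbb E\|\widehat g-\theta(\cdot)\|_\Pi^2\lesssim\min_{g\in\Theta}\|g-\theta(\cdot)\|_\Pi^2+h^2 .$$

**Proof:**

We need two lemmas, on the mean and on the fluctuations contributed by one pair.

**Lemma 4.1.**

If $(i,j)$ is matched at $\theta$, then for $1\le k\le K-1$,
$$\mathbb E V_k(i,j)=\mu_k\,(kh-\theta)+O(h),\qquad L^{-4}\le\mu_k\le2L .$$

**Proof:**

An observed death of subject $i$ has density $\varphi_i\bar G_i$, and $\mathbb P(X_i\ge t)=S_i(t)\bar G_i(t)$. With $w_{ij}=\bar G_i(s)\bar G_j(t)$, independence gives

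$$\mathbb EV_k(i,j)=h^{-3}\int_{I_k}\int_{I_{k+1}}(w_{ij}A_{ij}+w_{ji}A_{ji})\,dt\,ds .$$

The integrand equals

$$\tfrac12(w_{ij}+w_{ji})(A_{ij}+A_{ji})+\tfrac12(w_{ij}-w_{ji})(A_{ij}-A_{ji}).\tag{6}$$

Write $\rho,\Lambda$ for their values at $(Z_i,Z_j)$. Since $|S_i-S_j|\le\rho$ on $[0,1]$, we have $|A_{ij}-A_{ji}|\lesssim\rho$. Since both weights lie in $(0,1]$,

$$|w_{ij}-w_{ji}|\le\min\{1,|\log(w_{ij}/w_{ji})|\}\le\min(1,2h\Lambda).$$

The second term of (6) thus contributes $O(\rho\min(h^{-1},\Lambda))$, which is $O(h)$ by (5).

For the first term, use

$$S_j(t)+(t-s)\varphi_j(t)=S_j(s)+\int_s^t(u-s)\varphi_j'(u)\,du,$$

together with the same formula for $i$. Substitution in (2) gives the exact identity

$$\begin{aligned}A_{ij}+A_{ji}={}&-\int_s^t\varphi_i'(u)\{S_j(s)-(u-s)\varphi_j(s)\}\,du\\&-\int_s^t\varphi_j'(u)\{S_i(s)-(u-s)\varphi_i(s)\}\,du .\end{aligned}\tag{7}$$

As $u-s\le2h\le1/(2L^2)$, both braces lie in $[1/(2L),1]$. By (H1) and (5),

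$$-\varphi_i'(u)=q_i(u)(u-\theta_i)=q_i(u)(kh-\theta)+O(h),\qquad q_i(u)\in[1/L,L],$$

and likewise for $j$. Finally, $(w_{ij}+w_{ji})/2\in[L^{-2},1]$ and $\int_{I_k}\int_{I_{k+1}}(t-s)\,dt\,ds=h^3$. The claim follows. ■

**Lemma 4.2.**

For every pair, every $k$ and every $y\in[0,1]$,
$$\mathbb EV_k(i,j)^2\lesssim h^{-3},\qquad|\ell_{ij}(y)|\le4/h,\qquad\mathbb E\,\ell_{ij}(y)^2\lesssim1/h .$$

**Proof:**

The variable $h^3V_k(i,j)$ is at most $4h$ in absolute value. It vanishes unless $T_i$ or $T_j$ lies in $I_k\cup I_{k+1}$, an event of probability at most $4Lh$. This gives the first bound.

Now let $k\ge1$ be the last index in the sum defining $\ell_{ij}(y)$, so that $h^2\ell_{ij}(y)=\sum_{l\le k}\{U_l(i,j)+U_l(j,i)\}$. The terms pairing a death of $i$ with an exposure of $j$ add up to $\sum_{l=1}^{k+1}\delta_{i,l}b_l$, where

$$b_1=R_{j,2},\qquad b_{k+1}=-R_{j,k},\qquad b_l=R_{j,l+1}-R_{j,l-1}\quad(2\le l\le k).$$

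The sequence $R_{j,l}$ is nonincreasing in $l$ and lies in $[0,h]$. Hence $|b_l|\le h$ and $\sum_l|b_l|\le4h$. At most one $\delta_{i,l}$ is nonzero, $\delta_{i,l}\le\mathbf 1_{\{T_i\in I_l\}}$, and $T_i$ is independent of $(b_l)$. This sum is therefore bounded by $h$ and has second moment at most $Lh\,\mathbb E\sum_lb_l^2\le4Lh^3$. The same holds with $i$ and $j$ exchanged.

The terms involving two deaths add up to at most $2h$. They vanish unless $T_i$ and $T_j$ lie in adjacent cells, which has probability at most $2Lh$. Dividing by $h^2$ gives the other two bounds. ■

We now prove (a). Let $\bar V_k$ be the average of $V_k$ over $\Pi$. By Lemma 4.2, its variance is $O(1/(mh^3))=O(h^2)$. By Lemma 4.1 there is a constant $B$ such that, when $|kh-\theta|\ge Bh$, its mean has the sign of $kh-\theta$ and modulus at least $|kh-\theta|/(2L^4)$.

By Chebyshev's inequality, the events $\{\bar V_k<0\}$ and $\{kh<\theta\}$ then disagree with probability $O(h^2/(kh-\theta)^2)$. Summing over $k$, the expected number of disagreements is $O(1)$. Since $h\,\#\{k:kh<\theta\}$ is within $h$ of $\theta$, part (a) follows.

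For (b), sum the formula of Lemma 4.1 over the grid points between $\theta_i$ and $y$, and use $h|y-\theta_i|\le a(y-\theta_i)^2+h^2/a$ with $a$ small. This gives constants $c,B>0$ such that

$$c(y-\theta_i)^2-Bh^2\le\mathbb E\ell_{ij}(y)-\mathbb E\ell_{ij}(\theta_i)\le B(y-\theta_i)^2+Bh^2 .\tag{8}$$

Put $\mathcal H=\log(2|\Theta|)$ and

$$\Delta=\max_{g\in\Theta}\Big|\frac1m\sum_{(i,j)\in\Pi}\{\ell_{ij}(g(Z_i))-\mathbb E\ell_{ij}(g(Z_i))\}\Big|.$$

The pairs are independent. Lemma 4.2 and the maximal form of Bernstein's inequality (Boucheron et al. (2013), Chapter 2) give

$$\mathbb E\Delta\lesssim\sqrt{\mathcal H/(mh)}+\mathcal H/(mh)\lesssim h^2 .$$

By (4) and (8), every $g\in\Theta$ satisfies

$$c\|\widehat g-\theta(\cdot)\|_\Pi^2\le B\|g-\theta(\cdot)\|_\Pi^2+2Bh^2+2\Delta .$$

Taking expectations proves (b). ■

**Remark 4.1.**

When $\varphi_i=\varphi_j$, the second term of (6) is zero, and the proof works with $w_{ij}=\mathbb P(C_i\ge s,C_j\ge t)$. The two censoring times of such a pair may then be dependent, or even equal. It suffices that they are jointly independent of the lifetimes and that $\mathbb P(\min(C_i,C_j)\ge1)\ge L^{-2}$.

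### 4.2. The minimax error for every design

Fix $z_0\in E$ and the covariates $Z_1,\dots,Z_n$. Define

$$N(\varepsilon)=\#\{i:\ d_0(Z_i,z_0)\le\varepsilon\ \text{ and }\ d(Z_i,Z_j)^\nu\le\varepsilon\text{ for some }j\ne i\},$$

$$\varepsilon_n=\min\big(1,\ \inf\{\varepsilon>0:N(\varepsilon)\,\varepsilon^5\ge1\}\big).$$

**Theorem 4.2.**

Let $\mathcal M$ be $\mathcal M_1$ or $\mathcal M_2$, with the corresponding $\nu$, and assume (H5). For every $n$, every design and every $z_0$,

$$\inf_{\widetilde\theta}\ \sup_{\mathcal M}\ \mathbb E|\widetilde\theta-\theta(z_0)|\asymp\varepsilon_n ,$$

where the infimum is over all estimators.

Up to constants, an isolated covariate is thus worth nothing, and a covariate with one neighbour is worth as much as a covariate with many.

**Proof:**

We start with the upper bound. Put $\varepsilon=\varepsilon_n$ and $r=\varepsilon^{1/\nu}$. If $\varepsilon>1/(16L^2)$, the constant estimator $1/2$ suffices. Otherwise $N(\varepsilon)\ge\varepsilon^{-5}$, because $N$ is right-continuous.

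For each index $i$ counted by $N(\varepsilon)$, choose $j(i)\neq i$ with $d(Z_i,Z_{j(i)})\le r$. Among all these indices $i$ and $j(i)$, take a maximal family $\Pi$ of disjoint pairs at distance at most $2r$. If a counted index $i$ is unpaired, then $j(i)$ is paired. Two unpaired counted indices cannot share the same $j(i)$, since they would be within $2r$ of each other. Hence $N(\varepsilon)\le4m$.

Take $K=\lfloor1/(2\varepsilon)\rfloor$. Then $K\ge4L^2$, $2\varepsilon\le h\le4\varepsilon$ and $mh^5\ge1$. By (H3) and (H5), every paired index satisfies $|\theta_i-\theta(z_0)|\le(1+L)\varepsilon$. Moreover, for each pair,

$$\rho/h\le L(2r)^\alpha/h\le Lh\ \text{ in }\mathcal M_1,\qquad\rho\Lambda\le L^2(2r)^{\alpha+\beta}\le2L^2h\ \text{ in }\mathcal M_2 .$$

So all pairs are matched at $\theta(z_0)$, and Theorem 4.1(a) gives the upper bound.

The lower bound rests on the next lemma. It shows that censoring can hide a shift of the mode exactly from a single observation. We write KL for the Kullback–Leibler divergence.

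**Lemma 4.3.**

Assume (H5). Let $0<\varepsilon\le\varepsilon_0:=8^{-2\nu/\alpha}$ and $r=\varepsilon^{1/\nu}$. Let $z_1^*,\dots,z_J^*$, with $J\ge0$, be points of $E$ at mutual distances greater than $r$. There are an absolute constant $c_1>0$ and elements $P^0_\sigma,P^1_\sigma$ of $\mathcal M$, indexed by $\sigma\in\{-1,1\}^J$, with the following properties.

(i) $\theta(z_0)=1/2$ under $P^0_\sigma$, and $\theta(z_0)=1/2+c_1\varepsilon$ under $P^1_\sigma$.

(ii) At $z_j^*$, the law of $(X,\delta)$ depends on $\sigma$ only through $\sigma_j$. Its average over $\sigma_j$ is the same in the two families.

(iii) At a point $z$ at distance at least $r/2$ from all the $z^*_j$, the laws of $(X,\delta)$ do not depend on $\sigma$, and $\mathrm{KL}(P^1_\sigma\|P^0_\sigma)\le\frac12\varepsilon^5\mathbf 1_{\{d_0(z,z_0)\le\varepsilon\}}$.

(iv) In $\mathcal M_1$, the laws of $(X,\delta)$ at $z^*_j$ satisfy $\mathrm{KL}(P^1_\sigma\|P^0_\sigma)\le\frac12\varepsilon^5$.

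**Proof:**

In this proof implied constants are absolute. We choose a small constant $c_2$, and then $c_1$ small compared with $c_2$. Put $b=r^{\alpha/2}$, so that $\varepsilon\le b\le1/8$. Let $a=c_2b^2$, $y=t-1/2$ and $W=\{t:|y|\le\varepsilon\}$.

*Lifetimes.* Fix two smooth functions $\psi$ and $\chi$. The function $\psi$ is odd, is supported in $(-1,1)$, and equals the identity on $[-1/2,1/2]$. The function $\chi$ is even, is supported in $(-3,3)$, equals $1$ on $[-1,1]$, and has integral zero. For $|\eta|\le c_1\varepsilon$ and $|x|\le1$, define on $[0,1]$

$$f_\eta(t)=\tfrac12-\tfrac12y^2+\eta\varepsilon\,\psi(y/\varepsilon),\qquad f_{\eta,x}(t)=f_\eta(t)+xa\,\chi(y/b).\tag{9}$$

All these functions have integral $11/24$. We extend them beyond $1$ by one common density of mass $13/24$. They satisfy $1/4\le f_{\eta,x}\le1$, $-2\le f_{\eta,x}''\le-1/2$ and $f_{\eta,x}'(1/2+\eta)=0$. So (H1) holds, with mode $1/2+\eta$.

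Let $S_\eta$ be the survival function of $f_\eta$. Outside $W$ we have $f_\eta=f_0$ and $S_\eta=S_0$. On $W$, the density and survival function of $f_{\eta,x}$ are $f_\eta+xa$ and $S_\eta-xay$.

*Censoring.* Define $\kappa=v=0$ outside $W$, and on $W$

$$\kappa=\frac{S_0+yf_0}{S_\eta+yf_\eta}-1,\qquad v=\frac{f_0-(1+\kappa)f_\eta}{a}.$$

The first denominator exceeds $1/4$. Both functions vanish near the ends of $W$, so they are smooth. On $W$ they solve

$$f_\eta(1+\kappa)+av=f_0,\qquad S_\eta(1+\kappa)-ayv=S_0 .\tag{10}$$

We have $|f_\eta-f_0|\lesssim c_1\varepsilon^2$, $|f_\eta'-f_0'|\lesssim c_1\varepsilon$ and $|S_\eta-S_0|\lesssim c_1\varepsilon^3$. It follows that

$$|\kappa|\lesssim c_1\varepsilon^3,\quad|\kappa'|\lesssim c_1\varepsilon^2,\quad|v|\lesssim\frac{c_1\varepsilon^2}{c_2b^2},\quad|v'|\lesssim\frac{c_1\varepsilon}{c_2b^2}.\tag{11}$$

Let $\bar G_0$ have hazard $\gamma_0=\varepsilon/(2b^2)$ on $W$ and hazard zero elsewhere on $[0,1)$, with the remaining mass at $1$. Then $\bar G_0(1)=e^{-\varepsilon^2/b^2}\ge e^{-1}$. By (11), we can make $|\kappa|+|v|\le1/2$, and we can make the derivatives of $\log(1\pm v)$ and $\log(1+\kappa\pm v)$ at most $\gamma_0/4$ in absolute value.

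*Dependence on $z$.* Put

$$\eta(z)=c_1(\varepsilon-d_0(z,z_0))_+,\qquad\tau_j(z)=(1-2d(z,z^*_j)/r)_+ .$$

At most one $\tau_j$ is positive at any point. Hence, for every $p\in(0,1]$,

$$\sum_j|\tau_j(z)-\tau_j(z')|\le2\min\{1,2d(z,z')/r\}\le4\,(d(z,z')/r)^p .\tag{12}$$

Let $\kappa_j,v_j$ be the functions $\kappa,v$ for $\eta=\eta(z^*_j)$. The two families are

$$P^0_\sigma:\quad\varphi(\cdot|z)=f_0,\qquad\bar G(\cdot|z)=\bar G_0\prod_j(1+\sigma_jv_j)^{\tau_j(z)},$$

$$P^1_\sigma:\quad\varphi(\cdot|z)=f_{\eta(z),\,\sum_j\sigma_j\tau_j(z)},\qquad\bar G(\cdot|z)=\bar G_0\prod_j(1+\kappa_j+\sigma_jv_j)^{\tau_j(z)} .$$

The censoring hazards lie in $[3\gamma_0/4,5\gamma_0/4]$ on $W$, and the censoring laws agree with $\bar G_0$ outside $W$. So they are proper laws and (H2) holds.

The mode condition in (H3) holds because $c_1\le1$. By (12) with $p=\alpha$,

$$\rho(z,z')\lesssim c_1d_0(z,z')+c_2\,d(z,z')^\alpha ,$$

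so (H5) gives the rest of (H3). In $\mathcal M_2$ we have $\gamma_0=r^\beta/2$, and (12) with $p=\beta$ gives $\Lambda(z,z')\le d(z,z')^\beta/2$. Thus both families lie in $\mathcal M$, and (i) is clear.

*Comparison.* The law of $(X,\delta)$ is determined by the functions $\varphi\bar G$ and $S\bar G$, and depends linearly on them. At $z^*_j$, their averages over $\sigma_j$ are $f_0\bar G_0$ and $S_0\bar G_0$ in both families. For $P^0$, and for $P^1$ outside $W$, this is immediate. For $P^1$ on $W$ it is (10). This proves (ii).

In (iii) both censoring laws equal $\bar G_0$. The divergence is at most

$$\int_0^1(f_{\eta(z)}-f_0)^2/f_0\lesssim c_1^2\varepsilon^5,$$

and it is zero if $\eta(z)=0$.

In (iv) we have $b=\varepsilon$. The divergence between the lifetime laws is then $O((c_1^2+c_2^2)\varepsilon^5)$. The two censoring laws differ only on $W$. There their densities are of order $1/\varepsilon$ and differ by $|(\bar G_0\kappa_j)'|\lesssim c_1\varepsilon^2$, so their divergence is $O(c_1^2\varepsilon^6)$. The divergence between the laws of $(X,\delta)$ is at most the sum of the two. ■

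To finish the proof of the theorem, take $\varepsilon=\varepsilon_0\varepsilon_n$, so that $N(\varepsilon)\varepsilon^5<1$. Let the $z^*_j$ be those $Z_i$ with $d_0(Z_i,z_0)\le\varepsilon$ that have no other design point within distance $r=\varepsilon^{1/\nu}$. Draw $\sigma$ uniformly, and let $\bar P^0,\bar P^1$ be the resulting laws of the sample.

Each sign affects exactly one observation, so $\bar P^0$ and $\bar P^1$ are product measures. By (ii) and (iii),

$$\mathrm{KL}(\bar P^1\|\bar P^0)\le N(\varepsilon)\varepsilon^5/2\le1/2 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimator, the two average risks therefore add up to at least $c_1\varepsilon/2$. The maximal risk is at least $c_1\varepsilon_0\varepsilon_n/4$. ■

### 4.3. No fixed number of replicates suffices for regular functionals

Let $\lambda_0$ be a positive $C^2$ function on $[0,1]$. We call a real functional $\vartheta$ of the lifetime hazard *regular at* $\lambda_0$ if two conditions hold. It is continuously Fréchet differentiable near $\lambda_0$ in $C[0,1]$. Its derivative at $\lambda_0$ is $g\mapsto\int_0^1\xi g$ for some nonzero $\xi\in L^1$.

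With $S_0$ now the survival function of $\lambda_0$, the usual summaries are regular:

- the survival probability at $t_0\in(0,1]$, with $\xi=-S_0(t_0)\mathbf 1_{[0,t_0]}$;
- a quantile located at $t_0\in(0,1)$, with $\xi=-\mathbf 1_{[0,t_0]}/\lambda_0(t_0)$;
- the restricted mean $\mathbb E\min(T,1)$, with $\xi(t)=-\int_t^1S_0$.

**Theorem 4.3.**

Let $\vartheta$ be regular at $\lambda_0$, let $\mathcal U$ be a $C^2$ neighbourhood of $\lambda_0$, and let $q\ge1$. Consider samples satisfying (H0) in which each covariate value is used $q$ times. Let the model consist of all conditional laws such that

- each lifetime hazard belongs to $\mathcal U$;
- each censoring hazard is at most $1$ on $[0,1)$;
- $\vartheta$ takes the same value at all covariate values.

There is $\eta>0$, not depending on the sample size, such that every estimator of this common value has maximal mean absolute error at least $\eta$.

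**Proof:**

For $x\in(0,1/2]$ and a small polynomial $g$ with $|g|\le1$ on $[0,1]$, take the lifetime and censoring hazards

$$\lambda_x(t)=\lambda_0(t)+\frac{xg(t)}{1+xt},\qquad\gamma_x(t)=1-\frac{x(1+g(t))}{1+xt}\in[0,1],$$

and put the remaining censoring mass at $1$. Then, on $[0,1]$,

$$\mathbb P(X\ge t)=S_0(t)e^{-t}(1+xt),$$

and an observed death has density

$$S_0(t)e^{-t}\{\lambda_0(t)(1+xt)+xg(t)\}.$$

Hence the law $Q_x$ of $(X,\delta)$ is affine in $x$, and $Q_x^{\otimes q}$ is a polynomial of degree at most $q$ in $x$.

Fix $0<x_0<\dots<x_{q+1}\le1/2$, and consider the map $\Phi(g)=(\vartheta(\lambda_{x_j}))_{0\le j\le q+1}$. Its derivative at zero is

$$g\longmapsto\Big(\int_0^1\xi(t)\,g(t)\,\frac{x_j}{1+x_jt}\,dt\Big)_j .$$

This derivative maps the polynomials onto $\mathbb R^{q+2}$. Otherwise, for some nonzero vector $(a_j)$, we would have $\xi(t)\sum_ja_jx_j/(1+x_jt)=0$ almost everywhere. The rational function in this product would vanish on a set of positive measure, and hence identically. That is impossible, because its poles are distinct.

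Restrict $\Phi$ to a space of polynomials of dimension $q+2$ on which the derivative is bijective. By the inverse function theorem, for small $\eta>0$ there is $g$ such that

$$\lambda_{x_j}\in\mathcal U,\qquad\vartheta(\lambda_{x_j})=\vartheta(\lambda_0)+(-1)^j\eta,\qquad0\le j\le q+1 .$$

The divided-difference weights $\omega_j=1/\prod_{l\ne j}(x_j-x_l)$ alternate in sign and annihilate all polynomials of degree at most $q$. Normalizing $|\omega_j|$ over even $j$ and over odd $j$ therefore gives two probability measures $\pi_+,\pi_-$ with

$$\int Q_x^{\otimes q}\,d\pi_+(x)=\int Q_x^{\otimes q}\,d\pi_-(x).$$

Draw $x$ independently for each covariate value, either always from $\pi_+$ or always from $\pi_-$. The sample has the same law in both cases. The common value of $\vartheta$ is $\vartheta(\lambda_0)+\eta$ in the first case and $\vartheta(\lambda_0)-\eta$ in the second. This proves the theorem. ■

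For the mode, under (H1) and (H2), Theorem 4.1(a) gives error $O(n^{-1/5})$ already for $q=2$. Theorem 4.2, with the discrete metric and $d_0\equiv0$, shows that $q=1$ is not enough.

## 5. Applications

### 5.1. Functional linear modal regression

Let $E$ be the unit ball of an infinite-dimensional Hilbert space. Assume (H0)–(H2) and

$$\theta(z)=\zeta_0+\langle\zeta,z\rangle,\qquad\zeta_0\in[0,1],\quad\|\zeta\|\le1 .$$

No continuity in $z$ is required of the density or of the censoring law. Write $\|g\|_n^2=n^{-1}\sum_ig(Z_i)^2$.

**Corollary 5.1.**

(a) If $n=2m$ and the design consists of $m$ pairs of equal curves, there is an estimator with $\mathbb E\|\widehat g-\theta(\cdot)\|_n^2\lesssim n^{-2/7}$.

(b) For each even $n$ there is such a design on which no estimator has a smaller order of maximal risk, even without censoring.

(c) If the $n$ curves are distinct and orthonormal, the minimax risk is bounded away from zero, even when the mode is known to be constant.

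**Proof:**

(a) Pairs of equal curves are matched at every $h$. Let $Y_1,\dots,Y_m$ be their curves, and let $\xi_1,\dots,\xi_m$ be independent standard normal variables. The vectors $m^{-1/2}(\langle\zeta,Y_p\rangle)_{p\le m}$, $\|\zeta\|\le1$, form a set of Gaussian width

$$\mathbb E\Big\|m^{-1/2}\sum_p\xi_pY_p\Big\|\le1 .$$

By Sudakov's inequality (Boucheron et al. (2013), Chapter 13), this set has an $h$-net of log-cardinality $O(h^{-2})$. Add a grid for $\zeta_0$ and clip the resulting functions to $[0,1]$. This gives a class $\Theta$ with $\log(2|\Theta|)\lesssim h^{-2}$ and approximation error $O(h)$. Apply Theorem 4.1(b) with $h$ a large multiple of $m^{-1/7}$. For bounded $m$ the claim is trivial.

(b) Let $\varepsilon=n^{-1/7}/8$ and $J=\lfloor n^{2/7}\rfloor$. Spread the pairs as evenly as possible over orthonormal vectors $e_1,\dots,e_J$. For signs $\sigma_j$, take $\zeta_0=1/2$ and $\zeta=c_1\varepsilon\sum_j\sigma_je_j$, so that $\|\zeta\|\le c_1/8$.

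At $e_j$ use the density $f_{\sigma_jc_1\varepsilon}$ of (9). At other points use $\frac12-\frac12(t-\theta(z))^2$ on $[0,1]$. Changing one sign changes the law of the uncensored sample by a divergence $O(n\varepsilon^5/J)=O(1)$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives a maximal risk of order at least $\varepsilon^2$.

(c) Apply Theorem 4.2 with $d(z,z')=\min(1,\|z-z'\|)$ and $d_0\equiv0$. Then $\varepsilon_n=1$. ■

By Theorem 4.3, part (a) has no analogue for the conditional median, whatever fixed number of replicates is used.

### 5.2. Independent and ergodic covariates

Take the model $\mathcal M_1$ with $d_0\equiv0$, so that the mode is an unknown constant. Let $\mathcal R_n^{\rm iid}$ be the minimax mean absolute error when the covariates are i.i.d. with an unknown law on $E$. Let $\mathcal R_n^{\rm erg}$ be the same quantity when they form an unknown stationary ergodic sequence. Let $\mathcal N(r)$ be the largest number of points of $E$ at mutual distances greater than $r$. In this subsection constants may also depend on $E$.

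**Corollary 5.2.**

Let $D>0$ and $n\to\infty$.

(a) If $\mathcal N(r)\asymp r^{-D}$ as $r\to0$, then
$$\mathcal R_n^{\rm iid}\asymp n^{-1/5}+n^{-2\alpha/(5\alpha+2D)},\qquad\mathcal R_n^{\rm erg}\asymp n^{-1/5}+n^{-\alpha/(2D)} .$$

(b) If $\log\mathcal N(r)\asymp r^{-D}$ as $r\to0$, then $\mathcal R_n^{\rm iid}\asymp\mathcal R_n^{\rm erg}\asymp(\log n)^{-\alpha/(2D)}$.

**Proof:**

Throughout, $r=\varepsilon^{2/\alpha}$.

*Upper bounds.* The design points not counted by $N(\varepsilon)$ are at mutual distances greater than $r$. Hence $N(\varepsilon)\ge n-\mathcal N(r)$ for every design. With Theorem 4.2, this gives the upper bounds for $\mathcal R_n^{\rm erg}$, and both upper bounds in (b).

For the independent case in (a), partition $E$ into $J\le\mathcal N(r/2)$ cells of diameter at most $r$. Let $Y$ be $n$ minus the number of occupied cells, so that $N(\varepsilon)\ge Y$. By concavity, the expected number of occupied cells is largest when the cells are equally likely. Therefore

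$$\mathbb EY\ge\sum_{i=0}^{n-1}\{1-(1-1/J)^i\}\gtrsim\min(n,n^2/J).$$

Deleting one observation lowers $Y$ by one if that observation shares its cell, and leaves $Y$ unchanged otherwise. At most $2Y$ observations share a cell. The Efron–Stein inequality thus gives $\operatorname{Var}Y\le2\,\mathbb EY$.

Let $\varepsilon$ be a large multiple of the claimed rate. Then $\mathbb EY\ge2\varepsilon^{-5}$, and Chebyshev's inequality gives $\mathbb P(\varepsilon_n>\varepsilon)\le4\varepsilon^5$. Hence $\mathbb E\varepsilon_n\le5\varepsilon$, and Theorem 4.2 applies.

*Lower bounds.* A constant design gives $n^{-1/5}$ by Theorem 4.2.

If $\mathcal N(r)\ge n$, let the covariates cycle through $n$ points at mutual distances greater than $r$, starting from a uniformly chosen one. This sequence is stationary and ergodic. By Lemma 4.3(ii), the two mixtures of the sample coincide, so $\mathcal R_n^{\rm erg}\gtrsim\varepsilon$. This gives the remaining ergodic lower bounds.

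For independent covariates, take the uniform law on $J=\mathcal N(r)$ points at mutual distances greater than $r$, and apply Lemma 4.3 to these points. Given the design, both mixtures factorize over the points. A point visited once contributes nothing to the divergence, by (ii). A point visited $l\ge2$ times contributes at most $l\varepsilon^5/2$, by (iv) and the joint convexity of the divergence.

The expected number of observations at repeated points is at most $n^2/J$. The total divergence is therefore at most $n^2\varepsilon^5/(2J)$. This is at most $1/2$ when $\varepsilon$ is a small multiple of $n^{-2\alpha/(5\alpha+2D)}$ in (a), or of $(\log n)^{-\alpha/(2D)}$ in (b). We conclude as in Theorem 4.2. ■

In case (a), covariate-dependent censoring leaves the rate $n^{-1/5}$ intact exactly when $D\le5\alpha/2$. Above this threshold, replacing independence by ergodicity costs a power of $n$, because an ergodic sequence can avoid producing close pairs. Under (H8), Theorem 4.1(a) gives $n^{-1/5}$ in all these cases.

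## 6. Conclusion

Under (H0)–(H5), the price of covariate-dependent censoring for the conditional mode has a simple description. Up to constants, one loses the observations whose covariate has no close neighbour, and nothing else. Using each curve twice removes this loss in any semi-metric space. No fixed number of replicates does the same for a regular functional.

The results have limits. The covariates must be exogenous in the sense of (H0). The choice of pairs and bandwidth in Theorem 4.2 uses the semi-metrics and the Hölder exponents. We do not exploit smoothness in $t$ beyond a quadratic peak. The lower bound of Theorem 4.2 is conditional on the design, and we have not determined the unconditional rate for independent covariates in $\mathcal M_2$.
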